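# What do Hebbian/anti-Hebbian networks learn when lateral synapses are slow?

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity matching networks learn through a game between Hebbian feedforward synapses and anti-Hebbian lateral synapses. The min-max solution of this game is the principal subspace of the input. When lateral plasticity is too slow, that solution is unstable and the weights oscillate. What does the network compute then? We show that, in the limit of slow lateral plasticity, it solves the max-min problem, whose solution is different. For almost every initialization and all sufficiently slow lateral learning rates, the neural filters collapse to rank one, so every neuron transmits the first principal component. This holds for any number of neurons, for both projection and whitening, whenever the top input eigenvalue is simple. The weights converge to a rigid rotation, given in closed form by zeros of Laguerre polynomials, which approximates a mixed Nash equilibrium. For projection, we also describe the stability spectrum of this rotation and locate, within a factor of two, the eigenvalue ratio at which it becomes stable.

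## 1 Introduction

A layer of Hebbian neurons needs competition, since otherwise each neuron learns the direction of greatest input variance. Anti-Hebbian lateral synapses provide it by penalizing correlated outputs. They can only respond, however, to correlations that last long enough to be learned.

Pehlevan, Sengupta and Chklovskii (2018) expressed this competition as a min-max problem. Gradient descent-ascent on their objectives gives networks for Principal Subspace Projection (PSP) and Principal Subspace Whitening (PSW). They proved that the principal subspace is linearly stable only when the ratio $\tau$ of feedforward to lateral learning rates is below a threshold. Above it, their simulations showed persistent oscillations.

Later global analyses concern the stable side. Lipshutz and Lipshutz (2026) proved that PSP converges from almost every initialization at $\tau=1/2$. Centorrino, Bullo and Russo (2025) treated $\tau\to0$, subject to two technical conjectures. For slower lateral learning, Leen (1991) found limit cycles in related networks by bifurcation analysis. Luther, Yang and Seung (2019) observed nonconvergence in a related game and interpreted it through the min-max structure. In generative adversarial networks, Metz et al. (2017) observed a generator that cycles between modes, and Goodfellow (2017) suggested that mode collapse occurs when training behaves like max-min rather than min-max. These works do not determine what a similarity matching network learns at large $\tau$.

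We answer this question with a global convergence theorem. In Section 2, we construct rotating rank-one solutions of both networks. In Section 3, we show that they attract almost every initialization once $\tau$ is large, and we analyze their linear stability for PSP at finite $\tau$. In Section 4, we relate them to the max-min problem, which makes Goodfellow's suggestion precise for these networks.

## 2 From the min-max objective to collapsed solutions

### 2.1 PSP and PSW dynamics

Let the input covariance $C$ have eigenvalues $\sigma_1>\sigma_2\ge\dots\ge\sigma_n\ge0$ and orthonormal eigenvectors $u_1,\dots,u_n$. The network has $k$ neurons, $2\le k\le n$, feedforward weights $W\in\mathbb R^{k\times n}$, and symmetric positive definite lateral weights $M$. Its neural filters are the rows of $F=M^{-1}W$, and its output covariance is $FCF^\top$.

Set $\theta=1$ for PSP and $\theta=0$ for PSW, with $M^0=I$. The offline dynamics of Pehlevan et al. (2018) is

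$$\frac{dW}{dt}=2(FC-W),\qquad \tau\frac{dM}{dt}=FCF^\top-M^\theta. \tag{1}$$

This is descent in $W$ and ascent in $M$ on

$$l(W,M)=\operatorname{Tr}(W^\top W)-\operatorname{Tr}(W^\top M^{-1}WC)-\frac{\operatorname{Tr}M^{1+\theta}}{1+\theta}. \tag{2}$$

### 2.2 Rank-one solutions from Laguerre polynomials

For $\nu>-1$, the Laguerre polynomial $L_k^{(\nu)}$ has $k$ distinct positive zeros $\zeta_a$. Define $\nu$ and $m_a$ as follows.

| | Range of $\tau$ | $\nu$ | $m_a$ |
|---|---|---|---|
| PSP | $\tau>1/2$ | $4\tau-3$ | $\dfrac{4\tau(2\tau-1)\sigma_1}{(2\tau+k-1)\zeta_a}$ |
| PSW | $\tau>(k-1)/(2\sigma_1)$ | $4\tau\sigma_1-2k+1$ | $\zeta_a/(4\tau)$ |

Define a vector $f$ and a skew-symmetric matrix $\Omega$ by

$$f_a=\sqrt{m_a^\theta/\sigma_1},\qquad \Omega_{ab}=\frac{(m_am_b)^{\theta/2}}{\tau(m_b-m_a)}\quad(a\ne b).$$

**Theorem 1.** *For $\tau$ in the stated range:*

1. *For every orthogonal matrix $U_0$, the following, with $W=MF$, solves (1):*
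$$M(t)=U_0e^{t\Omega}\operatorname{diag}(m_a)e^{-t\Omega}U_0^\top,\qquad F(t)=U_0e^{t\Omega}f\,u_1^\top.$$
2. *On this solution $F^\top F=|f|^2u_1u_1^\top$, where $|f|^2=2\tau k/(2\tau+k-1)$ for PSP and $|f|^2=k/\sigma_1$ for PSW.*

*Proof.* See Appendix A. ∎

We call these *collapsed solutions*. Every neuron outputs a multiple of the first principal component, and only the multipliers change with time.

## 3 Slow lateral plasticity leads to collapse

### 3.1 Generic initializations converge to a collapsed solution

Our main result involves the polynomial

$$\Delta(W,M)=\det\left[Wu_1,\;MWu_1,\;\dots,\;M^{k-1}Wu_1\right].$$

It vanishes exactly when some eigenvector of $M$ is orthogonal to $Wu_1$. Its zero set therefore has measure zero.

**Theorem 2.** *Fix $C$ and a compact set $\mathcal A$ of pairs $(W,M)$ with $M$ positive definite. There are $\tau_0,\delta>0$ such that the following holds for both PSP and PSW. If $\tau\ge\tau_0$, and the initial condition lies in $\mathcal A$ and satisfies $|\Delta|\ge\tau^{-\delta}$, then:*

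1. *The solution of (1) exists for all $t\ge0$, and $M(t)$ stays positive definite.*
2. *Its distance from one of the collapsed solutions tends to zero exponentially. In particular, $F(t)u_j\to0$ for every $j\ge2$.*

*Proof.* See Appendix B. ∎

Thus every initialization with $\Delta\ne0$ collapses for all sufficiently large $\tau$. If the initial weights are drawn from any fixed distribution with a density, the probability of collapse tends to one as $\tau\to\infty$. The gap $\sigma_1-\sigma_2$ may be arbitrarily small.

The usual argument by separation of timescales does not apply. With $M$ frozen, the equation for $W$ is linear, and its solutions generically vanish or diverge. In the coupled system, the filters can undergo bursts whose size grows with $\tau$. The proof instead expresses each $Wu_j$ in the basis that defines $\Delta$, and shows that these coordinates contract despite the bursts. An energy function then shows that the bursts die out.

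### 3.2 Linear stability of collapsed PSP solutions

The constant $\tau_0$ is not explicit. For PSP, a local analysis gives explicit conditions. We write the weights in the eigenbasis of $M$, which turns the family of collapsed solutions into a single fixed point. Stability refers to this fixed point.

**Theorem 3.** *For PSP with $\tau>1/2$, the collapsed solutions have the following properties:*

1. *Perturbations that preserve $Wu_j=0$ for $j\ge2$ decay. All $2k$ corresponding eigenvalues have real part below $-1/\tau$. If $\tau>5/8$, all have real part exactly $-3/(2\tau)$.*
2. *The eigenvalues of $\Omega$ are $i\omega/\tau$, where $\omega$ runs over the zeros of the Meixner–Pollaczek polynomial $P_k^{(2\tau-1)}(\omega;\pi/2)$.*
3. *The fixed point is exponentially stable if*
$$\frac{\sigma_2}{\sigma_1}<\frac{2\tau(2\tau-1)}{(2\tau+k-1)(2\tau+k-2)}, \tag{3}$$
*and unstable if*
$$\frac{\sigma_2}{\sigma_1}>\frac{2\tau(2\tau-1)}{(2\tau+k-1)\left(2\tau+\frac{k-3}{2}\right)}. \tag{4}$$

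*Proof.* See Appendix C. ∎

The two bounds differ by a factor less than two. The simulations of Pehlevan et al. (2018) used $k=3$ and leading eigenvalues $3,2,1$. For those data, collapse is unstable for $1/2<\tau<3.5$ and stable for $\tau\ge4.75$.

## 4 Game theoretical interpretation of collapse

The min-max value of (2), attained on the principal subspace, is $-\sum_{i\le k}\sigma_i^{1+\theta}/(1+\theta)$ (Pehlevan et al., 2018). Reversing the order of the players gives a strictly smaller value.

**Proposition 1.**

1. *The value of $\sup_{M\succ0}\inf_W l$ is $-k\sigma_1^{1+\theta}/(1+\theta)$, attained only at $M=\sigma_1I$.*
2. *The strategy $M=\sigma_1I$, together with any random $W=wu_1^\top$ satisfying $\mathbb E\,ww^\top=\sigma_1^{1+\theta}I$, is a mixed Nash equilibrium.*
3. *On collapsed solutions, as $\tau\to\infty$, $M(t)\to\sigma_1I$ uniformly in $t$, the time average of $WW^\top$ tends to $\sigma_1^{1+\theta}I$, and $l$ tends to the max-min value.*

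*Proof.* The part of $l$ that depends on $W$ is $\sum_j(Wu_j)^\top(I-\sigma_jM^{-1})Wu_j$. Its infimum is $0$ if $M\succeq\sigma_1I$ and $-\infty$ otherwise. This proves item 1, and shows that every $wu_1^\top$ is a best response to $\sigma_1I$. The expected payoff in item 2 is concave in $M$ with zero gradient at $\sigma_1I$, which proves item 2.

For item 3, Eq. (10) below gives

$$\sum_a\left(\frac{\zeta_a}{\nu+1}+\frac{\nu+1}{\zeta_a}-2\right)=\frac{k(k-1)}{\nu+1}.$$

Hence $\zeta_a/(\nu+1)\to1$ and $m_a\to\sigma_1$. Collapsed solutions are quasiperiodic, so time averages exist, and averaging (1) gives

$$\langle FCF^\top\rangle=\langle M^\theta\rangle. \tag{5}$$

Since $\sigma_1WW^\top=M(FCF^\top)M$, the claim about $WW^\top$ follows. Finally, $\|W\|$ is constant, so by (1) the first two terms of (2) cancel. ∎

The feedforward synapses therefore play a mixed strategy by rotating. For PSW, Eq. (5) says that the time-averaged output covariance is exactly the identity, although the covariance has rank one at every instant.

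## 5 Discussion

We showed that slow lateral plasticity changes the problem that a similarity matching network solves. The lateral synapses decorrelate the outputs over long times. The feedforward synapses meet this requirement by passing one component from neuron to neuron.

As a practical consequence, output statistics pooled over training cannot certify that the network works. A collapsed whitening network looks perfect by that test. The rank of the filters should be checked at a fixed time.

The results have limits. In Theorem 2, $\tau_0$ depends on the set of initial conditions, and we do not claim almost sure collapse at one fixed $\tau$. Initializing $M$ exactly at a multiple of the identity gives $\Delta=0$ and is not covered, although generic perturbations of it are. We have not classified the attractors at intermediate $\tau$ or analyzed the stochastic online algorithms.

## A Proof of Theorem 1

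### Preliminaries

Let $\kappa=2\tau\sigma_1^{1-\theta}$. In all appendices we measure $C$ and $M$ in units of $\sigma_1$, $W$ in units of $\sigma_1^{(1+\theta)/2}$, and time in units of $\kappa/2$. Thus $\sigma_1=1$. Put $w^{(j)}=Wu_j$, $f^{(j)}=M^{-1}w^{(j)}$, $w=w^{(1)}$ and $f=f^{(1)}$. Then (1) becomes

$$\dot w^{(j)}=\kappa(\sigma_jM^{-1}-I)w^{(j)},\qquad \dot M=ff^\top-M^\theta+N,\qquad N=\sum_{j\ge2}\sigma_jf^{(j)}f^{(j)\top}. \tag{6}$$

When $\Delta\ne0$, the matrix $M$ has distinct eigenvalues, which we now denote by $m_1<\dots<m_k$. Let $U$ be its matrix of eigenvectors, with signs chosen so that the components $f_a$ in this basis are positive. Indices $a,b$ refer to this basis. First-order perturbation theory gives

$$\dot m_a=(\dot M)_{aa},\qquad (U^\top\dot U)_{ab}=\frac{(\dot M)_{ab}}{m_b-m_a},\qquad \dot w_a=\kappa\Big(\frac1{m_a}-1\Big)w_a+\sum_{b\ne a}\frac{(\dot M)_{ab}w_b}{m_a-m_b}. \tag{7}$$

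Define $v_a=f_a^2/m_a^\theta$, $h=\sum_av_a$ and $\rho=|f|^2$. Define the constants

$$\alpha=\kappa+\theta(k-2),\qquad \beta=\begin{cases}\kappa(\kappa-1)/(\kappa+k-1),&\theta=1,\\ \kappa+1-k,&\theta=0,\end{cases}\qquad \rho_*=\kappa+1-\theta-\beta.$$

Suppose $N=0$. Substitute $w_a^2=m_a^{2+\theta}v_a$ into (7) and use $\frac{m_b}{m_a(m_a-m_b)}=\frac1{m_a-m_b}-\frac1{m_a}$. This gives the closed system

$$\begin{aligned}\dot m_a&=m_a^\theta(v_a-1),\\ \frac{\dot v_a}{v_a}&=g_a+\sum_{b\ne a}\frac{m_a^\theta+m_b^\theta}{m_a-m_b}(v_b-1)-\theta(h-k)-\frac{2(\rho-\rho_*)}{m_a},\end{aligned} \tag{8}$$

where

$$g_a=\frac{2\beta}{m_a}-2\alpha+\sum_{b\ne a}\frac{2m_a^\theta}{m_a-m_b}.$$

### Proof

Put $\zeta_a=2\beta/m_a$ if $\theta=1$, and $\zeta_a=2\alpha m_a$ if $\theta=0$. With $\nu$ as in Section 2.2, the equations $g_a=0$ become

$$\sum_{b\ne a}\frac2{\zeta_a-\zeta_b}=1-\frac{\nu+1}{\zeta_a}. \tag{9}$$

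These are Stieltjes' equations (Szegő, 1975, §6.7). For $p=\prod_a(\zeta-\zeta_a)$, they say that $\zeta p''+(\nu+1-\zeta)p'+kp$ vanishes at every $\zeta_a$. This polynomial has degree below $k$, so (9) is equivalent to Laguerre's differential equation. Hence $g=0$ exactly when the $\zeta_a$ are the zeros of $L_k^{(\nu)}$.

Summing (9) with weights $1$ and $\zeta_a$ gives

$$\sum_a\zeta_a^{-1}=\frac k{\nu+1},\qquad \sum_a\zeta_a=k(k+\nu). \tag{10}$$

At these $m_a$ and at $v_a=1$, we have $h=k$ and $\rho=\sum_am_a^\theta=\rho_*$. This is therefore a fixed point of (8), and by (7) the matrix $U^\top\dot U$ is constant there. Restoring the units gives both items. ∎

## B Proof of Theorem 2

### Preliminaries

Let $\varphi(v)=v-1-\log v$. Set $\Phi(m)=\alpha\varphi(\beta/(\alpha m))$ if $\theta=1$, and $\Phi(m)=\beta\varphi(\alpha m/\beta)$ if $\theta=0$. We combine Volterra's function for predator-prey systems with Stieltjes' electrostatic energy:

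$$\mathcal E=\sum_a\varphi(v_a)+2\sum_a\Phi(m_a)-\sum_{a\ne b}\log\left(\sqrt\kappa\,|m_a-m_b|\right). \tag{11}$$

The last sum is over ordered pairs. We have $m_a^\theta\,\partial\mathcal E/\partial m_a=-g_a$, and the coefficients in the sum in (8) are antisymmetric. Therefore, when $N=0$,

$$\dot{\mathcal E}=-\theta(h-k)^2-2(\rho-\rho_*)\sum_a\frac{v_a-1}{m_a}. \tag{12}$$

Since $\Delta^2=\prod_aw_a^2\prod_{a\ne b}|m_a-m_b|$, we can also write

$$\mathcal E=h-k+(2+\theta)\log\det M+2\operatorname{Tr}\Phi(M)-\log\Delta^2-\tbinom k2\log\kappa,\qquad h=w^\top M^{-2-\theta}w. \tag{13}$$

From now on, $\kappa$ is large and $\delta\le1/8$. Because $\alpha/\kappa$ and $\beta/\kappa$ tend to $1$, Eq. (13) gives $\mathcal E(0)\le K_0\kappa$, with $K_0>0$ independent of $\kappa$, $\delta$ and the initial condition. Using $|m_a-m_b|\le m_k$ and $|\log v|\le1+\varphi(v)$ in (11) gives

$$\mathcal E\ge\sum_a\varphi(v_a)+\sum_a\Phi(m_a)-k^2\log\kappa. \tag{14}$$

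Let $[0,T)$ be the maximal interval on which the solution exists with $M\succ0$, $\Delta\ne0$ and $\mathcal E<(K_0+1)\kappa$. By (14), on this interval

$$\Lambda^{-1}I\preceq M\preceq\Lambda I,\qquad h\le\Lambda\kappa, \tag{15}$$

where $\Lambda$ depends only on $K_0$ and $k$. For fixed $\kappa$, Eq. (13) keeps $\Delta$ away from zero, and $W$ obeys a linear equation with bounded coefficients. So $T$ can be finite only if $\mathcal E(T)=(K_0+1)\kappa$.

Below, $c$ and $K$ are positive constants independent of $\kappa$, which may change from line to line. In B.1 and B.2 they depend only on $\mathcal A$ and $C$. Matrix norms are Frobenius norms. By (15), the quantities $h$, $\rho$ and $|w|^2$ are comparable. Integrating the trace of the equation for $M$ gives

$$\int_{t}^{t'}h\le K(1+t'-t),\qquad 0\le t\le t'<T. \tag{16}$$

### B.1 The lower components decay

Let $Q=[w,Mw,\dots,M^{k-1}w]$, $r^{(j)}=Q^{-1}w^{(j)}$ and $B=Q^{-1}MQ$. Note that $r^{(1)}=e_1$, the first coordinate vector. The matrix $B$ is the companion matrix of $M$, so its entries are polynomials in those of $M$. By (15), $B$ and $B^{-1}$ are bounded, however ill-conditioned $Q$ may be.

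If $M$ varies in a direction $H$ at fixed $w$, then $Q$ varies by $QE[H]$. Column $i$ of $E[H]$, for $0\le i<k$, is

$$\sum_{p+q=i-1}B^p(Q^{-1}HQ)B^qe_1.$$

We have $Q^{-1}M^\theta Q=B^\theta$ and

$$Q^{-1}f^{(j)}f^{(j)\top}Q=(B^{-1}r^{(j)})(B^{-1}r^{(j)})^\top Q^\top Q,\qquad \|Q\|^2\le Kh.$$

Let $P$ solve the Lyapunov equation $B^{-\top}P+PB^{-1}=I$. Since $B^{-1}$ has positive eigenvalues, $P$ is positive definite and is a smooth function of $M\succ0$. On the compact set of matrices allowed by (15), $P$, $P^{-1}$ and the derivative of $P$ are bounded. Hence

$$y=\sum_{j\ge2}r^{(j)\top}Pr^{(j)}$$

is comparable to $\sum_{j\ge2}|r^{(j)}|^2$. The preceding formulas give

$$\|N\|+\|E[N]\|\le Khy,\qquad \|\dot P\|+\|E[\dot M]\|\le K(1+h+hy). \tag{17}$$

From $\dot Q=\kappa(M^{-1}-I)Q+QE[\dot M]$ we obtain

$$\dot r^{(j)}=-\kappa(1-\sigma_j)B^{-1}r^{(j)}-E[\dot M]r^{(j)}.$$

Since $\sigma_2<1$, there is $c_0>0$, independent of $\delta$, such that

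$$\dot y\le\left[-c_0\kappa+K(1+h+hy)\right]y. \tag{18}$$

Fix $\delta=\min\{1/8,\,c_0/(32\Lambda)\}$, and let $t_1=\log\kappa/(4\Lambda\kappa)$. Cramer's rule gives $y(0)\le K\kappa^{2\delta}$. For $t\le t_1$, Eq. (6) gives $h\le Ke^{2\Lambda\kappa t}\le K\sqrt\kappa$. On that interval, as long as $y=O(\kappa^{2\delta})$, we have $hy=O(\kappa^{3/4})$ and the bracket in (18) is at most $-c_0\kappa/2$. Thus $y$ decreases throughout the interval, and $y(t_1)\le K\kappa^{-2\delta}$.

After $t_1$, as long as $y\le1$, Eqs. (16) and (18) give

$$y(t)\le y(t_1)e^{-c_0\kappa(t-t_1)+K(1+t-t_1)}\le K\kappa^{-2\delta}e^{-c_0\kappa(t-t_1)/2}.$$

The right side is below $1$, so the bound holds until $T$. Applying (16) on successive unit intervals, we conclude that

$$\int_0^Thy\,dt\le K\kappa^{3/4}t_1+K\kappa^{-2\delta}=o(1),\qquad y(t)\le e^{-c\kappa t}\quad(1\le t<T). \tag{19}$$

### B.2 The bursts are bounded on average

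By (15), the right side of (12) is at most $-ch^2+K$. The contribution of $N$ to $\dot{\mathcal E}$ is the derivative of (13) with respect to $M$ in the direction $N$. By (15) and (17), its size is at most

$$K(h+\kappa)\|N\|+2|\operatorname{Tr}E[N]|\le K\kappa hy.$$

Using (19), we get

$$\mathcal E(t)+c\int_0^th^2\le K_0\kappa+Kt+o(\kappa).$$

Hence $T>\eta\kappa$ for a small constant $\eta>0$. By (14), $\int_0^{\eta\kappa}h^2\le K\kappa$.

Next consider

$$\Theta=w^\top(M-I)w+2\kappa\operatorname{Tr}\left(\tfrac14M^4-\tfrac23M^3+\tfrac12M^2\right).$$

In its derivative, the term containing $\dot w$ equals $-2\kappa w^\top M^{-1}(M-I)^2w$. It cancels the contribution of $ff^\top$ to the trace. What remains is

$$\dot\Theta=w^\top\dot Mw+2\kappa\operatorname{Tr}\left[M(M-I)^2(N-M^\theta)\right]\le-c\kappa\|M-I\|^2+Kh^2+K\kappa hy.$$

Also $|\Theta|\le K\kappa$. Put $X=\sqrt\kappa\,(M-I)$. Integrating, and using $|w|^2\le K(1+h^2)$, we find a constant $K_1$ such that

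$$\frac1{\eta\kappa}\int_0^{\eta\kappa}\left(|w|^2+\|X\|^2\right)dt\le K_1. \tag{20}$$

### B.3 The solution reaches bounded energy

Suppose the theorem fails for our choice of $\delta$. Then there is a sequence $\kappa\to\infty$, with admissible initial conditions, for each member of which the conclusion is false. We work along this sequence and pass to subsequences freely.

Let $\varepsilon=\kappa^{-1/2}$ and $s=t/\varepsilon$. Then $M=I+\varepsilon X$, $dw/ds=-XM^{-1}w$ and $dX/ds=ff^\top-M^\theta+N$. By (17) and (19), $N\to0$ uniformly on $[1,T)$. The limiting system is

$$\frac{dw}{ds}=-Xw,\qquad \frac{dX}{ds}=ww^\top-I. \tag{21}$$

Its solutions exist for all $s\in\mathbb R$, because $|w|^2+\|X\|^2$ has derivative $-2\operatorname{Tr}X$.

Choose $A$ with $A^2/12>2K_1$. By (20), some interval in $[1,\eta\kappa]$ of length $\varepsilon A$ has mean value of $|w|^2+\|X\|^2$ at most $2K_1$. Choose a time $t_*$ in it at which this quantity is at most $2K_1$. Along a subsequence, $(w,X)(t_*)$ converges, as does the relative position of $t_*$ in the interval. By continuous dependence, the solutions converge uniformly to a solution of (21) on an $s$-interval of length $A$.

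At the limit of $(w,X)(t_*)$, no eigenvector $e$ of $X$ is orthogonal to $w$. Otherwise, by uniqueness for (21), $e$ would remain an eigenvector with eigenvalue $\text{const}-s$. The mean of $\|X\|^2$ over the interval would then be at least $A^2/12>2K_1$, which is impossible.

The limit therefore has distinct eigenvalues and nonzero components $w_a$. Put $x_a=(m_a-1)/\varepsilon$ and $z=(x,v)$. We have shown that $z(t_*)$ converges to a point $z^\sharp$ of the open convex set

$$D=\{x_1<\dots<x_k,\ v_1,\dots,v_k>0\}.$$

### B.4 Bounded energy implies convergence

In these variables, (8) reads $dz/ds=V_\varepsilon(z)$, and (11) is a function $\mathcal E_\varepsilon(z)$. On compact subsets of $D$, both extend smoothly to $\varepsilon=0$. The field $V_0$ is (21) written in the eigenbasis of $X$, and

$$\mathcal E_0=\sum_a\varphi(v_a)+\sum_ax_a^2-\sum_{a\ne b}\log|x_a-x_b|.$$

This function has positive definite Hessian and compact sublevel sets in $D$. Let $Z$ and $Z'$ be its sublevel sets at heights $\mathcal E_0(z^\sharp)+1$ and $\mathcal E_0(z^\sharp)+\frac12$. Constants may now depend on $Z$.

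For small $\varepsilon$, the function $\mathcal E_\varepsilon$ is uniformly convex on $Z$. It has an interior minimizer $z_\varepsilon$, which tends to the minimizer $z_0$ of $\mathcal E_0$. At $z_\varepsilon$ we have $v_a=1$ and $g_a=0$, so it is the fixed point of Appendix A. The function $G=\mathcal E_\varepsilon-\mathcal E_\varepsilon(z_\varepsilon)$ is comparable to $|z-z_\varepsilon|^2$ on $Z$.

Both $\rho-\rho_*$ and $\sum_a(v_a-1)/m_a$ equal $h-k+O(\varepsilon|z-z_\varepsilon|)$. Along $V_\varepsilon$, Eq. (12) therefore gives

$$\frac{dG}{ds}=-(2+\theta)\varepsilon(h-k)^2+O\left(\varepsilon^2|z-z_\varepsilon|^2\right). \tag{22}$$

In particular, $V_0$ conserves $\mathcal E_0$, and trajectories of $V_\varepsilon$ starting in $Z'$ stay in the interior of $Z$ for $0\le s\le1$.

Only $h-k$ is damped in (22). The next lemma shows that this is enough.

**Lemma 1.** *For small $\varepsilon$, every trajectory of $V_\varepsilon$ starting in $Z'$ satisfies $\int_0^1(h-k)^2ds\ge c|z(0)-z_\varepsilon|^2$.*

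*Proof.* Otherwise there are trajectories with $\varepsilon\to0$ and convergent initial points for which the integral is $o(|z(0)-z_\varepsilon|^2)$. If the limit point is not $z_0$, we obtain a trajectory of $V_0$ other than $z_0$ with $h\equiv k$. If it is $z_0$, then a subsequence of $(z(s)-z_\varepsilon)/|z(0)-z_\varepsilon|$ converges to a nonzero solution $(\hat x,\hat v)$ of the linearization of $V_0$ at $z_0$, with $\sum_a\hat v_a\equiv0$.

Under (21), the moments $\mu_j=w^\top X^jw=\sum_av_ax_a^j$ obey

$$\frac{d\mu_j}{ds}=-2\mu_{j+1}+\sum_{i=0}^{j-1}\mu_i\mu_{j-1-i}-j\mu_{j-1}.$$

So the function $\mu_0=h$ determines all the moments recursively. In the first case, they all equal those of the constant solution $z_0$, which forces $z\equiv z_0$.

In the second case, the linearized recursion shows that all linearized moments vanish. Thus $\sum_a[\hat v_ap(x_a)+\hat x_ap'(x_a)]=0$ for every polynomial $p$, and Hermite interpolation gives $\hat x=\hat v=0$. Both cases are contradictory. ∎

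Gronwall's inequality gives $|z(s)-z_\varepsilon|\le K|z(0)-z_\varepsilon|$ for $0\le s\le1$. By (22) and Lemma 1, the time-one map of $V_\varepsilon$ multiplies $G$ by at most $1-c\varepsilon$ on $Z'$.

We return to the full dynamics, starting at $t_*$. While $z\in Z$, the energy is bounded independently of $\kappa$, so $t<T$ and (19) applies. By (7), the term $N$ changes $dz/ds$ by at most $K\|N\|\le Ke^{-c\kappa t}$. Let $G_i$ be the value of $G$ at time $t_*+i\varepsilon$. If $z\in Z'$ at that time, then $z$ stays in $Z$ during the next step, and

$$G_{i+1}\le(1-c\varepsilon)G_i+Ke^{-c\kappa(t_*+i\varepsilon)}.$$

Since $t_*\ge1$, the errors have sum $o(1)$. By induction, $\mathcal E_0\le\mathcal E_0(z^\sharp)+o(1)$ at every step, so every step starts in $Z'$. Hence $T=\infty$, and $z\to z_\varepsilon$ exponentially.

By (19), $w^{(j)}=Qr^{(j)}\to0$ exponentially for $j\ge2$. By (7), $U^\top\dot U\to\Omega$ exponentially, with $\Omega$ in the present units. The derivative of $Ue^{-t\Omega}$ is $U(U^\top\dot U-\Omega)e^{-t\Omega}$, so $Ue^{-t\Omega}$ converges exponentially to an orthogonal matrix $U_0$. Both items of the theorem therefore hold for large $\kappa$ in our subsequence, contradicting its choice. ∎

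## C Proof of Theorem 3

### Preliminaries

Here $\theta=1$. Put $\lambda=\kappa-1>0$, so that $\nu=2\lambda-1$. Because $N$ is quadratic in the $w^{(j)}$, the Jacobian at the fixed point is block diagonal. One block is the linearization of (8). The others are

$$J_j=\kappa\left(\sigma_j\operatorname{diag}(1/m_a)-I\right)-\Omega,\qquad j\ge2.$$

Eigenvalues in the original time units are obtained by dividing by $\tau$.

Write $(z)_i$ for the rising factorial. Suppose $a>0$ and polynomials $P$ and $Q=\sum_iQ_ir^i$ satisfy $(r^ze^{-ar}P)'=r^{z-1}e^{-ar}Q$. Taking $P$ to be a monomial and using linearity shows that

$$\sum_iQ_i\,(z)_i\,a^{-i}=0. \tag{23}$$

Also, $Q=0$ forces $P=0$. For $\operatorname{Re}z>0$, the left side of (23) equals $a^z\Gamma(z)^{-1}\int_0^\infty r^{z-1}e^{-ar}Q\,dr$.

When $N=0$, we have $\dot f=bM^{-1}f-\lambda f$, where $b=\kappa-\rho$. Introduce

$$R=(I-rM)^{-1},\qquad \gamma=b+f^\top Rf,\qquad \mathcal D=\partial_t+r\partial_r.$$

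The identities $\mathcal DR=rRff^\top R$ and $M^{-1}R=M^{-1}+rR$ give

$$\mathcal D\gamma=2\lambda(\kappa-\gamma)+r(\gamma^2-b^2),\qquad \gamma|_{r=0}=\kappa. \tag{24}$$

At the fixed point, $b=\beta$ and $\gamma=-\psi'/\psi$, where

$$\psi(r)=e^{-\beta r}\det(I-rM)\propto e^{-\beta r}L_k^{(\nu)}(2\beta r).$$

For an eigenvalue $\mu$ of any block, we set $z=\mu+2\lambda+1$.

### C.1 Proof of item 1

An eigenvector of the linearization of (8) induces variations $\hat\gamma$ and $\hat b$. Linearizing (24) gives

$$\left(r^{z-1}\psi^2\hat\gamma\right)'=-2\beta\hat b\,r^{z-1}\psi^2.$$

The function $\det(I-rM)^2\hat\gamma/r$ is a polynomial. If $\hat b=0$, then $\hat\gamma=0$, and the partial fractions $\gamma-b=\sum_am_av_a/(1-rm_a)$ show that the eigenvector is zero. So $\hat b\ne0$, and (23) applies to $Q=L_k^{(\nu)}(2\beta r)^2$ with $a=2\beta$.

Put $s=\mu+1$. The required integral is classical in the study of radial moments of the hydrogen atom (Pasternack, 1937):

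$$\frac{1}{\Gamma(\nu+s+1)}\int_0^\infty\zeta^{\nu+s}e^{-\zeta}L_k^{(\nu)}(\zeta)^2d\zeta=\frac{(\nu+1)_k}{k!}S_k,\qquad S_i={}_3F_2(-i,-s,s+1;1,\nu+1;1).$$

To verify it, expand $L_k^{(\nu)}=\sum_i\frac{(-s)_i}{i!}L_{k-i}^{(\nu+s)}$. By orthogonality, the left side is the coefficient of $x^k$ in $(1-x)^{-\nu-s-1}{}_2F_1(-s,-s;1;x)$. Pfaff's transformation rewrites this function as $(1-x)^{-\nu-1}{}_2F_1(-s,s+1;1;x/(x-1))$, whose coefficient is the right side. Both sides are polynomials in $s$, so (23) gives $S_k=0$ for every eigenvalue.

The $S_i$ are continuous dual Hahn polynomials with parameters $(\frac12,\frac12,\nu+\frac12)$ (Koekoek et al., 2010, §9.3). With $\xi=-s(s+1)$ and $A_i=(i+1)(i+\nu+1)$, their recurrence is

$$\xi S_i=A_i(S_i-S_{i+1})+A_{i-1}(S_i-S_{i-1}).$$

Multiplying by $\overline{S_i}$, summing, and using $S_k=0$ and $S_0=1$, we obtain

$$\xi\sum_{i<k}|S_i|^2=\sum_{i<k}A_i|S_i-S_{i+1}|^2>0.$$

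Hence $\xi>0$, so $\operatorname{Re}s<0$ and $\operatorname{Re}\mu<-1$.

If $\tau>5/8$, all three parameters are positive. The polynomials are then orthogonal for a positive measure on $\xi>1/4$, so their zeros lie there. This gives $\operatorname{Re}s=-1/2$ and $\operatorname{Re}\mu=-3/2$. ∎

### C.2 Proof of item 2

Let $\tilde w$ solve $\dot{\tilde w}=\kappa(\sigma M^{-1}-I)\tilde w$ along a collapsed solution, where $\sigma\ge0$. For $q=f^\top R\tilde w$ and $\ell=f^\top M^{-1}\tilde w$, the identities used for (24) give

$$\mathcal Dq=(\beta+\kappa\sigma)\ell-(2\lambda+1)q+r(\gamma+\kappa\sigma)q.$$

For an eigenmode in the rotating basis, with eigenvalue $\mu$, this becomes

$$\left(r^ze^{-\kappa\sigma r}\psi q\right)'=(\beta+\kappa\sigma)\,\ell\,r^{z-1}e^{-\kappa\sigma r}\psi.$$

If $\ell=0$, then $q=0$ and hence $\tilde w=0$. So $\ell\ne0$ on every eigenvector, and each eigenspace is one-dimensional. Eq. (23) now gives

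$${}_2F_1(-k,z;2\lambda;x)=0,\qquad x=\frac2{1+d},\qquad d=\frac{\kappa\sigma}\beta=\frac{\sigma(\lambda+k)}\lambda. \tag{25}$$

Take $\sigma=0$. An eigenvalue $-i\omega$ of $\Omega$ corresponds to $z=\lambda+i\omega$. The left side of (25) is then ${}_2F_1(-k,\lambda+i\omega;2\lambda;2)$, which is a nonzero multiple of $P_k^{(\lambda)}(\omega;\pi/2)$ (Koekoek et al., 2010, §9.7). The skew-symmetric matrix $\Omega$ has one-dimensional eigenspaces, so its $k$ eigenvalues account for all the zeros. Its spectrum is symmetric under a change of sign, which gives item 2. ∎

### C.3 Proof of item 3

Take $\sigma=\sigma_j$ with $j\ge2$. Condition (3) implies $d(\lambda+k-1)<\kappa$. Thus $d<1$ and $1<x\le2$. Gauss' contiguous relation for $H_i={}_2F_1(-i,z;2\lambda;x)$ is

$$xzH_i=\left[2\lambda+i(2-x)\right]H_i-(2\lambda+i)H_{i+1}+i(x-1)H_{i-1}.$$

Since $H_k=0$ by (25), the number $xz$ is an eigenvalue of a $k\times k$ tridiagonal matrix whose opposite off-diagonal entries have opposite signs. A diagonal similarity makes its off-diagonal part skew-symmetric. So $\operatorname{Re}(xz)$ is at most the largest diagonal entry, $2\lambda+(k-1)(2-x)$. Equivalently,

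$$\operatorname{Re}\mu\le d(\lambda+k-1)-\kappa<0.$$

Together with item 1, this proves exponential stability.

Finally, (10) gives

$$\operatorname{Tr}J_2=\kappa k\left[\frac{\sigma_2(k+2\lambda-1)}{2\beta}-1\right].$$

This is positive under (4), so $J_2$ has an eigenvalue with positive real part. ∎
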